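# A Short Proof of the Error Bound for Estimation of Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Uematsu and Yamagata (2019), the non-asymptotic error bound for the WF-SOFAR estimator of a factor model with sparse loadings. A single inequality for the error matrix replaces the three probabilistic bounds of the original proof. The penalty absorbs one of its two terms, and an elementary perturbation identity completes the argument. The only results quoted are the covering number of the sphere and Weyl's inequality. The proof needs no model for the dynamics of the factors, no sparsity restriction on the parameter space, and no condition linking the sample sizes to the factor strengths. It yields a sharper bound, with explicit constants.

**Keywords.** Weak factors, Sparse factor loadings, Non-asymptotic error bound, Sub-Gaussian linear process.

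## 1 Introduction

Factor models summarize a large panel of time series by a few latent variables, each of which may affect only a small part of the panel. Let the $T\times N$ data matrix be

$$\mathbf X=\mathbf F^0\mathbf B^{0\prime}+\mathbf E, \tag{1}$$

where $\mathbf F^0\in\mathbb R^{T\times r}$ holds the factors, $\mathbf E$ holds the idiosyncratic errors, and the $k$th column of $\mathbf B^0\in\mathbb R^{N\times r}$ has $N_k$ nonzero entries, with $N_1\ge\dots\ge N_r$.

Uematsu and Yamagata (2019), henceforth UY, estimate (1) by least squares with an $\ell_1$ penalty on the loadings and orthogonality constraints. They call this the WF-SOFAR estimator. Write $\ell_n=\log(N\vee T)$ and $\kappa_n=N_r(N_r\wedge T)/N_1$. Their Theorem 2 states that, for a penalty level of order $(T\ell_n)^{1/2}$,

$$\|\widehat{\mathbf F}-\mathbf F^0\|_{\rm F}+\|\widehat{\mathbf B}-\mathbf B^0\|_{\rm F}\lesssim\frac{\kappa_n^{-1}(N_1T\ell_n)^{1/2}}{1-\kappa_n^{-1}\{(\widetilde N\vee T)\ell_n\}^{1/2}} \tag{2}$$

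with probability at least $1-O((N\vee T)^{-\nu})$. Here $\nu>0$ is fixed, $\widetilde N\in[N_1,N]$ measures the sparsity of the parameter space, and the denominator is understood to be positive.

Their proof splits the stochastic term into three parts. The first needs a sub-Gaussian maximal inequality for $\mathbf E\mathbf B^0$. The second needs a lemma on products of sub-Gaussian variables and Bernstein's inequality for $\mathbf E'\mathbf F^0$. The third is quadratic in the estimation error. It needs a random matrix theorem for all sparse column submatrices, and it produces the denominator in (2). A perturbation argument is then imported from Uematsu et al. (2019).

We use a split into two parts,

$$\widehat{\mathbf F}\widehat{\mathbf B}'-\mathbf F^0\mathbf B^{0\prime}=(\widehat{\mathbf F}-\mathbf F^0)\mathbf B^{0\prime}+\widehat{\mathbf F}(\widehat{\mathbf B}-\mathbf B^0)', \tag{3}$$

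and control both by the inequality

$$\|\mathbf E\mathbf v\|_2\lesssim T^{1/2}\|\mathbf v\|_2+\ell_n^{1/2}\|\mathbf v\|_1\quad\text{for all }\mathbf v.$$

The penalty absorbs the $\ell_1$ term. In the second part of (3), the matrix $\widehat{\mathbf F}$ enters only through the lengths of its columns, so the quadratic term and $\mathbf E'\mathbf F^0$ never appear. The resulting bound is $\{(T+N_1\ell_n)/(N_r\wedge T)\}^{1/2}$, which is at most $\sqrt2$ times the numerator of (2).

The ingredients have precedents. Comparing objective values and splitting the $\ell_1$ norm along the true support is the usual Lasso argument (Bickel et al., 2009), which UY also use. For Gaussian matrices with independent rows, noise inequalities of the above form are due to Amini and Wainwright (2009) and Raskutti et al. (2009, remarks after Proposition 1). Our version for dependent errors uses a standard Gaussian randomization, as in Hsu et al. (2012). Our perturbation lemma is a variant of the results of Davis and Kahan (1970), Wedin (1972) and Uematsu et al. (2019, Lemma 3), and we prove it directly. Vu and Lei (2013) combine a curvature bound with a uniform noise bound in sparse principal component (PC) analysis, and Yang et al. (2016) study minimax rates for sparse low-rank matrices in Gaussian noise.

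For weak factor models, Bai and Ng (2023) simplify the theory of the unpenalized PC estimator by working with the spectral norm of $\mathbf E$, and Wei and Zhang (2024) study screened PC loadings. Neither proves (2), and we know of no proof of it other than that of its authors. A revision of UY was published as Uematsu and Yamagata (2023). Our numbering and comparisons refer to the April 2019 version.

Sections 2 and 3 define the model and the estimator. Section 4 states the results, and Section 5 concludes. Appendices A and B contain the whole proof of (2). Appendix C contains supplements that this proof does not use.

### 1.1 Notational remarks

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_0$ for the number of nonzero entries. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$. Constants hidden in $\lesssim$ do not depend on $N$ or $T$. A variable $Y$ is $\mathrm{subG}(\sigma^2)$ if $\mathbb E\exp(sY)\le\exp(\sigma^2s^2/2)$ for all real $s$. Throughout, $T>r$ and $N\ge3$.

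## 2 Weak Factor Models

Let $\mathbf f_k^0\in\mathbb R^T$ and $\mathbf b_k^0\in\mathbb R^N$ be the $k$th columns of $\mathbf F^0$ and $\mathbf B^0$. As in UY's theorem, $r$ is fixed and known. UY identify the model by the restriction PC1, imposed throughout their paper: $\mathbf F^{0\prime}\mathbf F^0/T=\mathbf I_r$, and $\mathbf B^{0\prime}\mathbf B^0$ is diagonal with distinct entries.

The strength of the $k$th factor is $\sigma_k=\|\mathbf b_k^0\|_2$. It is of order $N_k^{1/2}$, where $N_k=N^{\alpha_k}$ and $0<\alpha_k\le1$. The factor is weak when $\alpha_k<1$.

## 3 Estimation

Given a penalty level $\eta_n\ge0$ and a parameter space $\mathcal B\subset\mathbb R^{N\times r}$, the WF-SOFAR estimator $(\widehat{\mathbf F},\widehat{\mathbf B})$ minimizes

$$Q(\mathbf F,\mathbf B)=\tfrac12\|\mathbf X-\mathbf F\mathbf B'\|_{\rm F}^2+\eta_n\|\mathbf B\|_1 \tag{4}$$

subject to $\mathbf F'\mathbf F/T=\mathbf I_r$, $\mathbf B'\mathbf B$ diagonal, and $\mathbf B\in\mathcal B$. The PC estimator is the case $\eta_n=0$, $\mathcal B=\mathbb R^{N\times r}$.

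The objective is unchanged when the column pairs $(\widehat{\mathbf f}_k,\widehat{\mathbf b}_k)$ are permuted or negated, so (2) presupposes a labeling. We use the usual one:

$$\|\widehat{\mathbf b}_1\|_2\ge\dots\ge\|\widehat{\mathbf b}_r\|_2,\qquad \widehat{\mathbf f}_k'\mathbf f_k^0\ge0\quad(k=1,\dots,r). \tag{5}$$

We measure the error by

$$\boldsymbol\Delta=\widehat{\mathbf F}\widehat{\mathbf B}'-\mathbf F^0\mathbf B^{0\prime},\qquad D=\sum_{k=1}^r\Big(\sigma_k\|\widehat{\mathbf f}_k-\mathbf f_k^0\|_2+T^{1/2}\|\widehat{\mathbf b}_k-\mathbf b_k^0\|_2\Big).$$

## 4 Theory

**Assumption 1** (Latent factors). $\mathbf F^{0\prime}\mathbf F^0/T=\mathbf I_r$.

**Assumption 2** (Factor loadings). $\|\mathbf b_k^0\|_0=N_k$ with $N_1\ge\dots\ge N_r\ge1$, and $\mathbf B^{0\prime}\mathbf B^0=\operatorname{diag}(d_1^2N_1,\dots,d_r^2N_r)$. The positive constants $d_k$ satisfy $d_{k-1}^2-d_k^2\ge\delta^{1/2}d_{k-1}^2$ for $2\le k\le r$ and some constant $\delta\in(0,1]$.

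**Assumption 3** (Idiosyncratic errors). The $t$th row of $\mathbf E$ is $\mathbf e_t'$, where $\mathbf e_t=\sum_{m=0}^{L_n}\boldsymbol\Phi_m\boldsymbol\varepsilon_{t-m}$ and $L_n$ is finite. The entries $\varepsilon_{ti}$ are independent $\mathrm{subG}(\sigma_\varepsilon^2)$, and $\sigma_\varepsilon\sum_m\|\boldsymbol\Phi_m\|_2\le K$ for a constant $K>0$.

**Assumption 4** (Parameter space). $\mathbf B^0\in\mathcal B$.

All four are implied by the hypotheses of UY's Theorem 2. Assumption 1 is the first half of PC1, and Assumptions 2–4 follow from UY's assumptions with the same numbers. We do not use their moving average model for the factors or their rate conditions (8) and (9). The factors may depend on the errors in any way.

All the probability needed for (2) is contained in one lemma.

**Lemma 1.** *Under Assumption 3, with probability at least $1-(N\vee T)^{-\nu}$,*

$$\|\mathbf E\mathbf v\|_2\le8K(T+\nu\ell_n)^{1/2}\|\mathbf v\|_2+4K(\log N)^{1/2}\|\mathbf v\|_1\quad\text{for all }\mathbf v\in\mathbb R^N.$$

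### 4.1 Non-asymptotic error bound

**Theorem 1.** *Let Assumptions 1–4 hold and let $\eta_n\ge4K(T\log N)^{1/2}$. Put*

$$M=18r^2\delta^{-1/2},\qquad R_n=8K(T+\nu\ell_n)^{1/2}+2\eta_n(N_1/T)^{1/2}.$$

*Then, with probability at least $1-(N\vee T)^{-\nu}$,*

$$\|\boldsymbol\Delta\|_{\rm F}\le2MR_n,\qquad D\le2M^2R_n.$$

The main theorem of UY follows at once.

**Corollary 1.** *If in addition $\eta_n\lesssim(T\ell_n)^{1/2}$, then with the same probability*

$$\|\widehat{\mathbf F}-\mathbf F^0\|_{\rm F}+\|\widehat{\mathbf B}-\mathbf B^0\|_{\rm F}\lesssim\Big(\frac{T+N_1\ell_n}{N_r\wedge T}\Big)^{1/2}\le\sqrt2\,\kappa_n^{-1}(N_1T\ell_n)^{1/2}. \tag{6}$$

*In particular, (2) holds for every $\widetilde N$ for which its denominator is positive.*

**Remark 1** (Penalty level). UY write $\eta_n\asymp(T\ell_n)^{1/2}$, and their proof takes $\eta_n=2c_3(T\ell_n)^{1/2}$, where $c_3$ is the constant in their Lemma 1(c). The value of $c_3$ delivered by their proof is at least $\sqrt{32}\,e\,\sigma_\varepsilon\sum_m\|\boldsymbol\Phi_m\|_2$, so Corollary 1 covers their choice. Some lower bound on the constant is necessary in general (Appendix C.3). None is needed when $\widetilde N\lesssim N_1\vee T$ (Appendix C.1).

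**Remark 2** (Consistency). Dividing the bound on $D$ by $(N_kT)^{1/2}$ gives, in the setting of Corollary 1,

$$T^{-1/2}\|\widehat{\mathbf f}_k-\mathbf f_k^0\|_2+N_k^{-1/2}\|\widehat{\mathbf b}_k-\mathbf b_k^0\|_2\lesssim\Big(\frac1{N_k}+\frac{N_1\ell_n}{N_kT}\Big)^{1/2}.$$

If $T=N^\tau$, every column is therefore consistently estimated once $\alpha_1-\alpha_r<\tau$. This allows any $\alpha_r>0$, even with $\mathcal B=\mathbb R^{N\times r}$. Consistency derived from (2) requires $\alpha_r>1/2$ for that parameter space, and $\alpha_r>1/3$ for the sparsest one (UY, Remark 1).

**Remark 3** (Other consequences). The same argument gives UY's Theorem 3 on the PC estimator (Appendix C.1). It also gives (6) when Assumption 1 holds only up to sampling error (Appendix C.2).

## 5 Conclusion

The error bound for the WF-SOFAR estimator follows from two inequalities. The noise bound and the penalty give $\|\boldsymbol\Delta\|_{\rm F}^2\le2R_nD$, and the separation of the factor strengths gives $D\le M\|\boldsymbol\Delta\|_{\rm F}$. Like UY's theorem, the result concerns the minimizer of (4), not the output of a particular algorithm. UY's separate results on the number of factors and on the adaptive estimator are not treated here.

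# Appendix

## A Proofs of the Main Results

We use two textbook facts.

- *Covering.* There is a set $\mathcal N$ of at most $5^T$ unit vectors in $\mathbb R^T$ that comes within distance $1/2$ of every unit vector (Vershynin, 2012, Lemma 5.2). Hence $\|\mathbf z\|_2\le2\max_{\mathbf u\in\mathcal N}\mathbf u'\mathbf z$ for all $\mathbf z\in\mathbb R^T$.
- *Weyl's inequality.* The $k$th largest singular values of two matrices of the same size differ by at most the spectral norm of their difference.

**Proof of Lemma 1.** By rescaling, take $K=1$. Fix a unit vector $\mathbf u\in\mathbb R^T$ and put $\mathbf w=\mathbf E'\mathbf u$. For fixed $\mathbf v$,

$$\mathbf w'\mathbf v=\sum_m\sum_tu_t\,\boldsymbol\varepsilon_{t-m}'\boldsymbol\Phi_m'\mathbf v$$

is a linear form in the independent variables $\varepsilon_{ti}$. The coefficients contributed by lag $m$ have Euclidean norm $\|\boldsymbol\Phi_m'\mathbf v\|_2$, so the whole coefficient array has norm at most $\|\mathbf v\|_2\sum_m\|\boldsymbol\Phi_m\|_2$. Therefore $\mathbb E\exp(\mathbf w'\mathbf v)\le\exp(\|\mathbf v\|_2^2/2)$.

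For $J\subset\{1,\dots,N\}$, let $\mathbf w_J$ be the corresponding subvector and let $\mathbf g$ be an independent standard normal vector in $\mathbb R^J$. Integrating in the two possible orders gives

$$\mathbb E\exp(\|\mathbf w_J\|_2^2/4)=\mathbb E\exp(\mathbf w_J'\mathbf g/\sqrt2)\le\mathbb E\exp(\|\mathbf g\|_2^2/4)=2^{|J|/2}.$$

Define

$$Z(\mathbf u)=\sum_{i=1}^N(w_i^2-4\log N)_+=\max_J\big(\|\mathbf w_J\|_2^2-4|J|\log N\big).$$

Bounding a maximum of exponentials by their sum, we get

$$\mathbb E\exp(Z(\mathbf u)/4)\le\sum_J(\sqrt2/N)^{|J|}=(1+\sqrt2/N)^N<5.$$

Put $y=T+\nu\ell_n$. By Markov's inequality and a union bound, $Z(\mathbf u)\le16y$ for all $\mathbf u\in\mathcal N$, except with probability at most $5^{T+1}e^{-4y}\le(N\vee T)^{-\nu}$.

Now $|w_i|\le(w_i^2-4\log N)_+^{1/2}+2(\log N)^{1/2}$. On the event just described, the Cauchy–Schwarz inequality thus gives

$$\mathbf u'\mathbf E\mathbf v=\mathbf w'\mathbf v\le4y^{1/2}\|\mathbf v\|_2+2(\log N)^{1/2}\|\mathbf v\|_1$$

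for all $\mathbf u\in\mathcal N$ and all $\mathbf v$. Apply the covering fact to $\mathbf z=\mathbf E\mathbf v$. □

**Proof of Theorem 1.** Put $\mathbf h_k=\widehat{\mathbf b}_k-\mathbf b_k^0$ and $\lambda=\eta_nT^{-1/2}$. On the event of Lemma 1, with $a=8K(T+\nu\ell_n)^{1/2}$,

$$\|\mathbf E\mathbf v\|_2\le a\|\mathbf v\|_2+\lambda\|\mathbf v\|_1\quad\text{for }\mathbf v\in\{\mathbf b_k^0,\mathbf h_k:1\le k\le r\}. \tag{A.1}$$

The rest of the proof is deterministic and valid for any $a,\lambda\ge0$ satisfying (A.1). Let $R=a+2\lambda N_1^{1/2}$.

The true pair is feasible, so $Q(\widehat{\mathbf F},\widehat{\mathbf B})\le Q(\mathbf F^0,\mathbf B^0)$. Expanding the square and using (3) gives

$$\tfrac12\|\boldsymbol\Delta\|_{\rm F}^2\le\sum_{k=1}^r\Big\{(\widehat{\mathbf f}_k-\mathbf f_k^0)'\mathbf E\mathbf b_k^0+\widehat{\mathbf f}_k'\mathbf E\mathbf h_k+\eta_n\big(\|\mathbf b_k^0\|_1-\|\mathbf b_k^0+\mathbf h_k\|_1\big)\Big\}.$$

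By (A.1) and $\|\mathbf b_k^0\|_1\le N_1^{1/2}\sigma_k$, the first term in the braces is at most $R\sigma_k\|\widehat{\mathbf f}_k-\mathbf f_k^0\|_2$. By (A.1) and $\|\widehat{\mathbf f}_k\|_2=T^{1/2}$, the other two sum to at most

$$T^{1/2}\Big\{a\|\mathbf h_k\|_2+\lambda\big(\|\mathbf h_k\|_1+\|\mathbf b_k^0\|_1-\|\mathbf b_k^0+\mathbf h_k\|_1\big)\Big\}\le RT^{1/2}\|\mathbf h_k\|_2.$$

The last step holds because coordinate $i$ contributes zero to the inner parenthesis if $b_{ik}^0=0$, and at most $2|h_{ik}|$ for each of the at most $N_1$ other coordinates.

Summing over $k$ and using Lemma 2 of Appendix B,

$$\tfrac12\|\boldsymbol\Delta\|_{\rm F}^2\le RD\le RM\|\boldsymbol\Delta\|_{\rm F}.$$

Hence

$$\|\boldsymbol\Delta\|_{\rm F}\le2MR,\qquad D\le2M^2R. \tag{A.2}$$

For our choice of $a$ we have $R=R_n$. □

**Proof of Corollary 1.** The left side of (6) is at most $D/(\sigma_r\wedge T^{1/2})$. Since $\sigma_r=d_rN_r^{1/2}$ and $R_n\lesssim(T+N_1\ell_n)^{1/2}$, the first inequality follows. The second follows from $\kappa_n\le N_r\wedge T$ and

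$$(T+N_1\ell_n)(N_r\wedge T)\le TN_r+N_1\ell_nT\le2N_1T\ell_n.$$

A positive denominator in (2) is at most one, so (6) implies (2). □

## B A Related Lemma and its Proof

**Lemma 2.** *Under Assumptions 1 and 2, every pair $(\widehat{\mathbf F},\widehat{\mathbf B})$ with $\widehat{\mathbf F}'\widehat{\mathbf F}/T=\mathbf I_r$, $\widehat{\mathbf B}'\widehat{\mathbf B}$ diagonal, and labeling (5) satisfies $D\le M\|\boldsymbol\Delta\|_{\rm F}$.*

**Proof.** Put $\mathbf u_j=T^{-1/2}\mathbf f_j^0$, $\widehat{\mathbf u}_j=T^{-1/2}\widehat{\mathbf f}_j$, $\hat\sigma_j=\|\widehat{\mathbf b}_j\|_2$, and

$$\mathbf G=T^{-1/2}\boldsymbol\Delta=\sum_{j=1}^r\widehat{\mathbf u}_j\widehat{\mathbf b}_j'-\sum_{j=1}^r\mathbf u_j\mathbf b_j^{0\prime},\qquad\xi=\|\mathbf G\|_{\rm F}.$$

Set $\mathbf b_{r+1}^0=\mathbf 0$, $\sigma_{r+1}=0$ and $\theta=\delta^{1/2}/2$. Assumption 2 gives $\sigma_{j+1}\le(1-\theta)\sigma_j$, so $|\sigma_j-\sigma_k|\ge\theta(\sigma_j\vee\sigma_k)$ for $j\ne k$. The two sums in $\mathbf G$ have ordered singular values $\hat\sigma_j$ and $\sigma_j$, so Weyl's inequality gives $|\hat\sigma_k-\sigma_k|\le\xi$ for $k\le r$.

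Fix $k\le r$ and write $\widehat{\mathbf u}_k-\mathbf u_k=\sum_{j=1}^{r+1}c_j\mathbf u_j$, for a suitable unit vector $\mathbf u_{r+1}$ orthogonal to $\mathbf u_1,\dots,\mathbf u_r$. For $j\ne k$ we have $c_j=\mathbf u_j'\widehat{\mathbf u}_k$, and orthogonality gives

$$\mathbf u_j'\mathbf G\widehat{\mathbf b}_k=\hat\sigma_k^2c_j-\mathbf b_j^{0\prime}\widehat{\mathbf b}_k,\qquad\widehat{\mathbf u}_k'\mathbf G\mathbf b_j^0=\mathbf b_j^{0\prime}\widehat{\mathbf b}_k-\sigma_j^2c_j.$$

Adding these yields $|\hat\sigma_k^2-\sigma_j^2||c_j|\le\xi(\hat\sigma_k+\sigma_j)$, and hence $|\hat\sigma_k-\sigma_j||c_j|\le\xi$. Since $|c_j|\le1$,

$$\theta(\sigma_j\vee\sigma_k)|c_j|\le|\sigma_k-\sigma_j||c_j|\le2\xi\qquad(j\ne k).$$

By (5), $c_k=\mathbf u_k'\widehat{\mathbf u}_k-1$ lies in $[-1,0]$. Thus $1=\|\widehat{\mathbf u}_k\|_2\le1-|c_k|+\sum_{j\ne k}|c_j|$, that is, $|c_k|\le\sum_{j\ne k}|c_j|$. It follows that

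$$S:=\sum_{j=1}^{r+1}(\sigma_j\vee\sigma_k)|c_j|\le4r\xi/\theta.$$

Finally, $\widehat{\mathbf b}_k-\mathbf b_k^0=\mathbf G'\widehat{\mathbf u}_k+\sum_jc_j\mathbf b_j^0$, so

$$\sigma_k\|\widehat{\mathbf u}_k-\mathbf u_k\|_2+\|\widehat{\mathbf b}_k-\mathbf b_k^0\|_2\le S+(\xi+S)\le9r\xi/\theta.$$

Multiply by $T^{1/2}$ and sum over $k$. □

## C Additional Results

### C.1 Small penalties and the PC estimator

Let Assumptions 1–4 hold, let $0\le\eta_n\lesssim(T\ell_n)^{1/2}$ be arbitrary, and suppose that $\|\mathbf B\|_0\lesssim\widetilde N$ on $\mathcal B$. The vectors in (A.1) then satisfy $\|\mathbf v\|_1\lesssim\widetilde N^{1/2}\|\mathbf v\|_2$. On the event of Lemma 1, (A.1) therefore holds with $a\lesssim(T+\widetilde N\ell_n)^{1/2}$, whatever the value of $\lambda$. By (A.2),

$$\|\widehat{\mathbf F}-\mathbf F^0\|_{\rm F}+\|\widehat{\mathbf B}-\mathbf B^0\|_{\rm F}\lesssim\Big(\frac{T+\widetilde N\ell_n}{N_r\wedge T}\Big)^{1/2}\lesssim\kappa_n^{-1}\big\{(\widetilde N\vee T)(N_1\wedge T)\ell_n\big\}^{1/2}.$$

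If $\widetilde N\lesssim N_1\vee T$, this gives (2). If $\eta_n=0$ and $\widetilde N=N$, it gives the bound $\kappa_n^{-1}(NT\ell_n)^{1/2}$ for the PC estimator, which implies UY's Theorem 3.

### C.2 Approximately normalized factors

Replace Assumption 1 by the condition that, with probability $1-O((N\vee T)^{-\nu})$,

$$\|\mathbf F^{0\prime}\mathbf F^0/T-\mathbf I_r\|_{\rm F}\lesssim(\ell_n/T)^{1/2}. \tag{C.1}$$

Obtain $\overline{\mathbf F}$ from $\mathbf F^0$ by setting all $r$ singular values equal to $T^{1/2}$, and use $\overline{\mathbf F}$ to fix the signs in (5). Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\rho:=\|\mathbf F^0-\overline{\mathbf F}\|_{\rm F}\lesssim\ell_n^{1/2}$.

The data follow model (1) with factors $\overline{\mathbf F}$ and errors $\mathbf E+(\mathbf F^0-\overline{\mathbf F})\mathbf B^{0\prime}$. These errors satisfy (A.1) with $a$ increased by $\sigma_1\rho\lesssim(N_1\ell_n)^{1/2}$. Thus (A.2) gives (6) with $\overline{\mathbf F}$ in place of $\mathbf F^0$. Returning to $\mathbf F^0$ costs $\rho$, which is within the same bound. Hence (6) holds with probability $1-O((N\vee T)^{-\nu})$.

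Condition (C.1) holds for moving average factors with rows $(\sum_m\boldsymbol\Psi_m\boldsymbol\zeta_{t-m})'$ and i.i.d. sub-Gaussian innovations of unit variance, provided that

$$\sum_m\|\boldsymbol\Psi_m\|_2\lesssim1,\qquad\Big\|\sum_m\boldsymbol\Psi_m\boldsymbol\Psi_m'-\mathbf I_r\Big\|_2\lesssim(\ell_n/T)^{1/2},\qquad\ell_n\lesssim T.$$

Indeed, for a fixed unit vector $\mathbf v\in\mathbb R^r$ we can write $\|\mathbf F^0\mathbf v\|_2^2=\boldsymbol\zeta'\mathbf A\boldsymbol\zeta$, where $\boldsymbol\zeta$ stacks the innovations, $\operatorname{rank}\mathbf A\le T$ and $\|\mathbf A\|_2\le(\sum_m\|\boldsymbol\Psi_m\|_2)^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P\big(|\boldsymbol\zeta'\mathbf A\boldsymbol\zeta-\mathbb E\boldsymbol\zeta'\mathbf A\boldsymbol\zeta|>x\big)\le2\exp\Big\{-c\Big(\frac{x^2}{\|\mathbf A\|_{\rm F}^2}\wedge\frac x{\|\mathbf A\|_2}\Big)\Big\},$$

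with $c>0$ depending only on the variance proxy. Take $x$ to be a large multiple of $(T\ell_n)^{1/2}$. Polarization over finitely many $\mathbf v$ then gives (C.1).

### C.3 The penalty constant cannot be arbitrarily small

Take $r=1$, $T=N_1=N^{3/5}$ and $\mathcal B=\mathbb R^N$. Let $\mathbf b^0$ have $N_1$ entries equal to one and the rest zero. Let $\mathbf E$ have i.i.d. standard normal entries, and let $\mathbf f^0$ be independent of $\mathbf E$ with $\|\mathbf f^0\|_2^2=T$. UY's conditions (8)–(10) hold, and the right side of (2) is $O(\log^{1/2}N)$. Choose $\eta_n=T^{1/2}\lambda$ with $\lambda=\frac14\log^{1/2}N$.

Let $s_\lambda$ denote entrywise soft thresholding at $\lambda$. For fixed $\mathbf f=T^{1/2}\mathbf u$, the objective is minimized at $T^{1/2}\mathbf b=s_\lambda(\mathbf X'\mathbf u)$, with value $(\|\mathbf X\|_{\rm F}^2-\|s_\lambda(\mathbf X'\mathbf u)\|_2^2)/2$. Compare the minimizer with $\mathbf f=\mathbf f^0$, and put $\mathbf z=T^{-1/2}\mathbf E'\mathbf f^0\sim N(\mathbf 0,\mathbf I_N)$. Then

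$$T\|\widehat{\mathbf b}\|_2^2\ge\|s_\lambda(T^{1/2}\mathbf b^0+\mathbf z)\|_2^2\ge\sum_{i:\,b_i^0=1}\{T+2T^{1/2}(z_i-\lambda)\}+\#\{i:b_i^0=0,\ |z_i|\ge\lambda+1\},$$

where we used the tangent to the convex function $x_+^2$ at $x=T^{1/2}$.

The sum equals $T^2+O_p(N^{0.9}\lambda)$, and the count is binomial with mean $N^{31/32-o(1)}$. With probability tending to one, therefore, $T\|\widehat{\mathbf b}\|_2^2\ge T^2+N^{0.95}$, and so

$$\|\widehat{\mathbf b}-\mathbf b^0\|_2\ge(T+N^{0.35})^{1/2}-T^{1/2}\gtrsim N^{0.05}.$$

This violates (2). The condition $\eta_n\asymp(T\ell_n)^{1/2}$ must thus be read with a sufficiently large constant, as in UY's proof and in Corollary 1.
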